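# Near-Optimal Exploration for Restricted-Sampling Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the columns of a rank-$r$ matrix with $d$ rows can only be sampled on certain unknown sets of rows. Before completing the matrix, one must find a sufficient sampling pattern among these sets by trial and error. We ask how many attempts this takes. Exhaustive search takes $\binom{d}{r+1}$. We give a randomized polynomial-time algorithm that takes $O(d^2\log^2 d)$ in expectation, whatever the rank. It only requires that subsets of allowed sets be allowed, and that maximal allowed sets have more than $r$ rows. For $r\le d/16$ this bound is optimal up to the logarithms. In the same range, the deterministic complexity is $rd^2$ up to logarithms, while non-adaptive strategies, and strategies that only test sets of $r+1$ rows, need order $\binom{d}{r+1}$ attempts.**

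## I. Introduction

Most guarantees for low-rank matrix completion (LRMC) assume that entries are revealed at random [6], or that any entry can be requested [7, 8]. Pimentel-Alarcón and Nowak [1] introduced a model in which a column can only be sampled on the members of an unknown family $\Upsilon$ of sets of rows. For instance, each location in a sensor network may have access to only some of the variables.

Their algorithm has two phases. The exploration phase looks for $d-r$ allowed sets of $r+1$ rows that satisfy a counting condition. The recovery phase samples on these sets and completes the matrix. The sample and time bounds in [1] concern recovery. Exploration is a loop that tries patterns until one is allowed, and its cost is not analyzed.

This raises a natural question: *how many attempts to sample does it take to find a usable pattern?* There are $\binom{d}{r+1}$ candidate sets. For the dimensions simulated in [1], $d=100$ and $r=10$, this exceeds $10^{14}$.

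We show that any implementation of that loop must test a constant fraction of the candidates in the worst case. However, if one also tests *smaller* sets, about $d^2$ attempts suffice for every rank. A set of at most $r$ rows puts no constraint on a generic column space, but it can show where the useful sets are.

### Organization of the paper

Section II contains the model, the algorithm and the statements. Section III compares them with earlier work. The upper bounds are proved in Section IV, and Section V builds the examples behind the lower bounds.

## II. Model, algorithm and main results

Let $1\le r<d$ and $[d]=\{1,\dots,d\}$. We write $T+x$ for $T\cup\{x\}$, and call a set of $k$ rows a $k$-set. Let $\Upsilon\subset 2^{[d]}$ be the unknown family of *allowed* sets. A *probe* is an attempt to sample a column on a set $J$. It is *accepted* if $J\in\Upsilon$. Otherwise it is *refused*, and reveals no entries.

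A family of $(r+1)$-sets is *independent* if it satisfies the condition of [1]:

**C1** For each $n\geq1$, any $n$ of its members together cover at least $n+r$ rows.

A *pattern* is an independent family with $d-r$ members. These members are the supports of the columns of the matrix $\mathbf\Omega$ in [1]. A generic $r$-dimensional subspace is determined by its restrictions to a family of $(r+1)$-sets exactly when the family contains a pattern [2]. Our goal is to find a pattern inside $\Upsilon$, under the following assumptions.

**A1** $\Upsilon$ contains a pattern.

**A2** Every subset of an allowed set is allowed.

The first is the assumption of [1]. The second says that one may always ask for fewer entries.

We call the maximal allowed sets *locations*. A location is *short* if it has at most $r$ rows. Let $L$ be the number of short locations, which need not be known, and put $D=d+L$. The main case is $L=0$, where every location is large enough to constrain the column space. The number of other locations, their sizes and their overlaps are arbitrary.

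Our algorithm maintains an independent family $\mathcal W\subset\Upsilon$. A set $V$ of more than $r$ rows is *tight* if it contains exactly $|V|-r$ members of $\mathcal W$. The maximal tight sets are the *components*. The current *blocks* are:

- the components;
- the short locations found so far that lie in no component;
- two copies of the empty set, counted as distinct blocks.

Let $K$ be the number of blocks. For $T\subset[d]$, let $m(T)$ be the number of blocks containing $T$, and put
$$\varphi(T)=\max\{m(T)-1,\,0\}.$$
We call $T$ *fresh* if $m(T)=0$, and *shared* if $m(T)\ge2$. To make progress we need a fresh allowed set.

We look for one with a random *walk* on shared sets. It starts at $\emptyset$. From $T$, it moves to $T+x$, for $x\notin T$, with probability
$$\frac{\varphi(T+x)}{(r-|T|)\,\varphi(T)},\tag{1}$$
and it halts with the remaining probability. We will see that **C1** makes the numbers (1) sum to at most one.

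A *trial* draws a walk, two uniform rows $e,f\in[d]$, and a uniform $\tau\in\{0,\dots,r-1\}$, all independently. It then proposes at most one set.

- **Type I** ($e=f$). Take the first set $T$ on the walk for which $T+e$ is fresh. If there is one, propose $T+e$.
- **Type II** ($e\ne f$). Suppose the walk reaches a set $T$ of size $\tau$, with $m(T+e)=m(T+f)=1$ and $T+e+f$ fresh. Then propose $T+e+f$ with probability $1/\varphi(T)$.

---

**Algorithm 1: Exploration through shared sets**

- Set $\mathcal W=\emptyset$.
- **while** $|\mathcal W|<d-r$ **do**
  - Compute the blocks.
  - Run independent trials, probing each proposal, until a proposal $J$ is accepted.
  - Go once through the rows $x\notin J$. As long as $|J|\le r$, probe $J+x$, and add $x$ to $J$ if the probe is accepted.
  - If $|J|=r+1$, add $J$ to $\mathcal W$. Otherwise record $J$ as a short location.
- Return $\mathcal W$.

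---

Our main result bounds the cost of this algorithm. All implied constants in this paper are absolute. In particular, they do not depend on $r$.

**Theorem 1.** *Under **A1** and **A2**, Algorithm 1 returns a pattern in $\Upsilon$ with probability one, in expected time polynomial in $D$. Its expected number of probes is $O\big(dD(L+\log d\,\log D)\big)$. For $L=0$ this is $O(d^2\log^2d)$.*

The number of probes remains polynomial without randomness, although we make no claim about running time in that case.

**Theorem 2.** *Under **A2**, there is a deterministic strategy that uses $O(rdD\log d)$ probes, and either returns a pattern in $\Upsilon$ or correctly reports that **A1** fails.*

For $L=0$, both bounds are sharp up to logarithmic factors.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for $1\le r\le d/16$. Suppose a strategy uses at most $q$ probes, and finds a pattern in $\Upsilon$ with probability at least $3/4$ whenever **A1** and **A2** hold and $L=0$. Then:*

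*(i) $q\ge cd^2$.*

*(ii) If the strategy is deterministic, $q\ge c\,rd^2/\log^4d$.*

*(iii) If it only probes sets of more than $r$ rows, $q\ge c\binom{d}{r+1}$.*

*(iv) If it chooses all its probes before seeing any answer, $q\ge c\binom{d}{r+1}$.*

Finally, exploration need not cost any extra entries.

**Corollary 1.** *Let **A1** and **A2** hold, with $L=0$ and $N\ge r(d-r)$. Almost every $d\times N$ matrix of rank $r$ can be recovered from exactly $r(d-r+N)$ noiseless entries, with $O(d^2\log^2 d)$ refused probes in expectation.*

## III. What we gain by probing small sets

Earlier work on deterministic sampling takes the observed positions as given, and studies identifiability [2–4] or sensitivity to noise [5]. The adaptive methods in [7, 8] may request whole columns. Neither line of work has to discover the restrictions.

Independent families are the $(1,r)$-sparse hypergraphs of rigidity theory. They form a matroid [9, 10], and Streinu and Theran [9] show how to extract a largest one from an explicit list of sets. Components and their basic properties also come from this theory. Probing all $(r+1)$-sets and then applying [9] solves our problem with $\binom d{r+1}$ probes. We know of no better previous guarantee.

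For $r=1$, the task is to find a spanning tree of a hidden graph by testing edges, which takes order $d^2$ probes. Theorem 1 says that for $L=0$, no rank is more than a factor $\log^2d$ harder. By Theorem 3, this requires both small probes and adaptivity.

One could instead try to learn $\Upsilon$, which is a monotone Boolean function. The general methods [12, 13] pay for every maximal allowed set and every minimal refused set, and both can be exponentially numerous.

In fact, learning is hard even with few locations, by a standard example in the style of Angluin [11]. Split the rows into $r+1$ equal groups of at least two rows. Take as locations the complements of the groups, and one hidden set with a row from each group. Then $L=0$, but only a probe of the hidden set itself can detect it, so learning takes order $(d/(r+1))^{r+1}$ probes.

Algorithm 1 avoids this obstacle because it never looks for allowed sets inside a component. Condition **C1** limits how much different components can overlap, and we use that limit to guide the search. The analysis compares the walk with a random ordering of an undiscovered allowed set, in the spirit of Lubell's proof of Sperner's theorem [14]. Theorem 2 adds the usual greedy rounding of a fractional cover [15].

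Some dependence on $L$ is unavoidable, and **A2** cannot be dropped. Both facts are shown at the end of Section V.

## IV. Proofs

### A. Blocks and the walk

Fix a state of the algorithm with $|\mathcal W|<d-r$. For the analysis, pad each block of fewer than $r$ rows up to size $r$, using dummy elements that lie outside $[d]$ and in no other block. This does not change $m(T)$ for $T\subset[d]$. Define the *excess* of a set by $\operatorname{ex}(V)=|V|-r$. Only components have nonzero excess among the blocks.

We say that $(r+1)$-sets $\omega_1,\dots,\omega_h\subset[d]$ *extend* $\mathcal W$ if they are distinct, lie outside $\mathcal W$, and form an independent family together with $\mathcal W$.

**Lemma 1.** *The blocks can be computed in polynomial time, and:*

*(a) Distinct blocks share at most $r-1$ rows. Moreover, $2\le K\le D$ and $\sum_V\operatorname{ex}(V)\le d$.*

*(b) An $(r+1)$-set extends $\mathcal W$ if and only if it is fresh.*

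*(c) If $\omega_1,\dots,\omega_h$ extend $\mathcal W$, where $h\geq 0$, then every nonempty collection $\mathcal G$ of blocks and sets $\omega_j$ satisfies*
$$\Big|\bigcup_{V\in\mathcal G}V\Big|\ \ge\ r+\sum_{V\in\mathcal G}\operatorname{ex}(V).\tag{2}$$

*Proof.* Let $\nu(V)$ count the members of $\mathcal W$ inside $V$. Condition **C1** says that $\nu(V)\le|V|-r$ whenever $|V|\ge r$. If $V,V'$ are tight and share at least $r$ rows, then
$$\nu(V\cup V')\ge\nu(V)+\nu(V')-\nu(V\cap V')\ge|V\cup V'|-r,$$
so their union is tight. Hence distinct components share at most $r-1$ rows. A short location that is a block lies in no other block, so it obeys the same bound.

Each member of $\mathcal W$ is tight, and thus lies in exactly one component. The excesses therefore sum to $|\mathcal W|$, and $K\le|\mathcal W|+L+2\le D$. This proves (a).

Members of $\mathcal W$ are not fresh. Adding any other $(r+1)$-set violates **C1** exactly when it lies in a tight set. This proves (b).

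For (c), apply **C1** to the sets $\omega_j\in\mathcal G$ together with the members of $\mathcal W$ inside the components in $\mathcal G$. There are $\sum_{\mathcal G}\operatorname{ex}(V)$ such sets. If there are none, (2) holds because of the padding.

By (b) and Hall's theorem, an $(r+1)$-set $\omega$ is fresh exactly when the sets $\omega'\setminus\omega$, for $\omega'\in\mathcal W$, have distinct representatives. This is a bipartite matching problem. If $R$ is an $r$-subset of $\omega'\in\mathcal W$, the component of $\omega'$ consists of $R$ and the rows $x$ for which $R+x$ is not fresh. So the blocks can be computed in polynomial time. ∎

By (a), shared sets have at most $r-1$ rows, so proposals have at most $r+1$. For a shared set $T$, define the slack
$$\delta(T)=\Big|\bigcup_{V\supset T}V\Big|-r-\sum_{V\supset T}\operatorname{ex}(V),$$
where $V$ ranges over blocks. It is nonnegative by (2). With $t=|T|$, counting incidences gives
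$$\sum_{x\in[d]\setminus T}\varphi(T+x)=\sum_{V\supset T}(|V|-t)-\Big(\Big|\bigcup_{V\supset T}V\Big|-t\Big)=(r-t)\varphi(T)-\delta(T).$$
So (1) defines a walk, which halts at $T$ with conditional probability $\delta(T)/((r-t)\varphi(T))$.

Write $(r)_t=r(r-1)\cdots(r-t+1)$. Let $\pi$ be an ordering of a shared $t$-set $T$. The product of the probabilities (1) along $\pi$ telescopes:
$$\Pr(\text{the walk begins with }\pi)=\frac{w(\pi)}{K-1},\qquad w(\pi):=\frac{\varphi(T)}{(r)_t}.\tag{3}$$
Thus the walk visits $T$ with probability $\varphi(T)/\big((K-1)\binom rt\big)$. Since it halts exactly once,
$$\sum_{T\text{ shared}}\frac{\delta(T)}{(r-|T|)\binom r{|T|}}=K-1.\tag{4}$$

From now on, put $M=(K-1)d^2$ and $\Lambda=5+4\ln D$.

### B. How often a trial proposes

**Lemma 2.** *A trial makes a proposal with probability at most $6dD/M$.*

*Proof.* Type I proposals have probability at most $1/d=(K-1)d/M$.

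For Type II, fix a shared set $T$. For each block $V\supset T$, let $p_V$ count the rows $e$ for which $V$ is the only block containing $T+e$. Then $\sum_Vp_V\le d$. The number of ordered pairs $(e,f)$ that qualify at $T$ is $p(T)=\sum_{V\ne V'}p_Vp_{V'}$.

Put $s_V=\max\{p_V-\operatorname{ex}(V),0\}$. Let $\mathcal G$ be a proper subcollection of the blocks containing $T$. Removing $\mathcal G$ shrinks the union of these blocks by at least $\sum_{\mathcal G}p_V$, and the remaining blocks satisfy (2). Therefore
$$\sum_{V\in\mathcal G}\big(p_V-\operatorname{ex}(V)\big)\le\delta(T).$$
Since $m(T)\ge2$, the blocks with $s_V>0$ can be divided into two proper subcollections. Hence $\sum_Vs_V\le2\delta(T)$. Using
$$p_Vp_{V'}\le\operatorname{ex}(V)\operatorname{ex}(V')+s_Vp_{V'}+p_Vs_{V'},$$
we get
$$p(T)\le4d\,\delta(T)+\sum_{V\ne V':\ T\subset V\cap V'}\operatorname{ex}(V)\operatorname{ex}(V').$$

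By (3), $M$ times the probability of a Type II proposal equals $\frac1r\sum_Tp(T)/\binom r{|T|}$. By (4) and Lemma 1(a), this is at most
$$4d(K-1)+\sum_{V\ne V'}\operatorname{ex}(V)\operatorname{ex}(V')\cdot\frac1r\sum_{t=0}^{r-1}\frac{\binom{r-1}t}{\binom rt}\ \le\ 4d(K-1)+d^2.$$
Adding the two types gives $5d(K-1)+d^2\le6dD$. ∎

### C. How often a trial succeeds

The next lemma is the main step. It shows that every fresh $(r+1)$-set has a fair chance of containing the proposal. It also shows that, up to a logarithm, these chances add over independent sets.

**Lemma 3.** *Let $\omega_1,\dots,\omega_h$ extend $\mathcal W$, with $h\ge1$, and put $\lambda=\min\{h,\Lambda\}$. With probability at least $h/(8\lambda M)$, a trial proposes a subset of some $\omega_j$.*

*Proof.* Call a set *good* if it lies in some $\omega_j$. Let $H_1/M$ and $H_2/M$ be the probabilities of a good proposal of Type I and Type II. By (3):

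- $H_1$ is a sum of terms $w(\pi)$, one for each pair $(\pi,e)$ such that $\pi$ orders a shared set $T$, the set $T+e$ is fresh and good, and no shorter prefix of $\pi$ becomes fresh when $e$ is added.
- $H_2$ is a sum of terms $1/(r\,(r)_t)$, one for each triple $(\pi,e,f)$ such that $\pi$ orders a shared $t$-set $T$, $m(T+e)=m(T+f)=1$, and $T+e+f$ is fresh and good.

Fix a block $V$. By (2), any $n$ of the sets $\omega_j$ cover at least $n$ rows outside $V$. By Hall's theorem, we can choose rows
$$f_{V,j}\in\omega_j\setminus V\qquad(j=1,\dots,h)$$
that are distinct for this $V$. We do so for every block.

Now order each $\omega_j$ uniformly at random. Any given sequence of $t$ distinct rows of $\omega_j$ is a prefix of this ordering with probability $q_t=1/(r+1)_t$. Note that
$$q_t\le\frac1{(r)_t},\qquad q_{t+1}=\frac1{(r+1)\,(r)_t}.$$
Let $\pi$ be the longest shared prefix, with underlying set $T$ and length $t$, and let $e$ be the next row. Then $m(T+e)\in\{0,1\}$. We split the outcomes into five cases, and bound the probability of each case *summed over $j$*. These five sums add up to $h$.

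In the first three cases $m(T+e)=1$. Let $V$ be the block containing $T+e$, and put $f=f_{V,j}$. Then $T+e+f$ is fresh and good. The triple $(\pi,e,f)$ determines $V$, and hence $j$.

*Case 1: $m(T+f)=1$.* The triple $(\pi,e,f)$ indexes a term of $H_2$, and that term is at least $q_{t+1}$. This case contributes at most $H_2$.

*Case 2: $m(T+f)\ge2$.* Let $\pi f$ be $\pi$ followed by $f$. Since $T+e\subset V$, no prefix of $\pi$ becomes fresh when $e$ is added. So $(\pi f,e)$ indexes a term of $H_1$, which is at least $1/(r)_{t+1}\ge q_{t+1}$. This case contributes at most $H_1$.

*Case 3: $m(T+f)=0$.* Let $\pi'$ be the shortest prefix of $\pi$ that becomes fresh when $f$ is added, and let $T'$ be its underlying set. We charge the outcome to the term $(\pi',f)$ of $H_1$.

An index $j$ can charge this term only if $f=f_{V,j}$ for some block $V\supset T'$. So at most $m(T')\le2\varphi(T')$ indices charge it. Each does so with probability at most $q_{|T'|}$, for a total of at most $2w(\pi')$. This case contributes at most $2H_1$.

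In the last two cases $T+e$ is fresh. For any shared set $S$, let $n(S)$ count the sets $\omega_j$ containing $S$, and let $z(S)$ count the rows $x$ for which $S+x$ is fresh and good. Apply (2) to all blocks and all $\omega_j$ that contain $S$. These $\omega_j$ add exactly $z(S)$ rows to the union of these blocks, so
$$n(S)\le z(S)+\delta(S).\tag{5}$$
Call a shared set $S$ *rich* if $1\le n(S)\le\Lambda\varphi(S)z(S)$. A rich set has $\varphi(S)z(S)\ge1$ and $n(S)\le h$, and therefore $n(S)\le\lambda\varphi(S)z(S)$.

*Case 4: $T+e$ is fresh, and some prefix of $\pi$ is rich.* Let $\sigma$ range over the orderings of rich sets that have no shorter rich prefix, and let $S$ denote the underlying set of $\sigma$. This case contributes at most
$$\sum_\sigma n(S)\,q_{|S|}\le\lambda\sum_\sigma z(S)\,w(\sigma)\le\lambda H_1.$$
For the last step, consider the event that a trial's walk begins with $\sigma$, and that its two rows coincide and equal one of the rows counted by $z(S)$. This event has probability $z(S)w(\sigma)/M$, and it produces a good proposal of Type I. These events are disjoint, because no $\sigma$ is a prefix of another.

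*Case 5: $T+e$ is fresh, and no prefix of $\pi$ is rich.* We show that this has probability at most $1/2$ for each $j$. Put $g_V=|\omega_j\setminus V|$, so that $|V\setminus\omega_j|=\operatorname{ex}(V)+g_V-1$. For a shared set $S\subset\omega_j$, the union of the blocks containing $S$ has size at most $r+1+\sum_{V\supset S}|V\setminus\omega_j|$. Hence
$$\delta(S)\le1+\sum_{V\supset S}(g_V-1)\le\sum_{V\supset S}g_V.$$
If $S$ is not rich, (5) gives $(\Lambda-1)\varphi(S)z(S)\le\delta(S)$. Since $m(S)\le2\varphi(S)$,
$$\frac{z(S)}{r+1-|S|}\ \le\ \frac2{\Lambda-1}\cdot\frac1{m(S)}\sum_{V\supset S}\frac{g_V}{r+1-|S|}.\tag{6}$$

Condition on $S$ being a prefix of the ordering of $\omega_j$. The left side of (6) bounds the probability that the next prefix is fresh. The right side is $2/(\Lambda-1)$ times the expected fraction of the blocks containing $S$ that miss the next row.

Let $m_i$ be the number of blocks containing the first $i$ rows of the ordering. Summing over the steps, Case 5 has probability at most
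$$\frac2{\Lambda-1}\ \mathbb E\sum_{i:\,m_i>0}\frac{m_i-m_{i+1}}{m_i}\ \le\ \frac2{\Lambda-1}\sum_{k=1}^K\frac1k\ \le\ \frac{2(1+\ln D)}{\Lambda-1}=\frac12.$$

Adding the five cases gives $h\le H_2+(3+\lambda)H_1+h/2$. Since $\lambda\ge1$, we conclude that $H_1+H_2\ge h/(8\lambda)$. ∎

### D. The upper bounds

*Proof of Theorem 1.* Call one pass through the while loop a *round*. The set $J$ at the end of a round is fresh and allowed. If $|J|=r+1$, it extends $\mathcal W$ by Lemma 1(b). Otherwise **A2** shows that $J$ is maximal in $\Upsilon$. It is then a short location, and it is new because it is fresh. So there are $d-r$ rounds of the first kind, and at most $L$ of the second.

Consider a round that starts with $h=d-r-|\mathcal W|$. By **A1** and the matroid exchange property, some $h$ allowed sets extend $\mathcal W$. By **A2** and Lemma 3, the expected number of trials in the round is at most $8M\min\{1,\Lambda/h\}$. By Lemma 2 and Wald's identity, these trials use at most
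$$48\,dD\min\{1,\Lambda/h\}$$
probes in expectation. Enlarging $J$ uses at most $d$ more.

Each $h\in\{1,\dots,d-r\}$ occurs in exactly one round of the first kind. The expected total is therefore at most
$$48\,dD\big(\Lambda(1+\ln d)+L\big)+dD.$$
Each trial takes polynomial time, and each round has at most $8Dd^2$ trials in expectation. ∎

*Proof of Theorem 2.* Call an $(r+1)$-set a *candidate* if it is fresh and contains no refused set. Tight sets stay tight, so the family of candidates only shrinks. Modify Algorithm 1 as follows: in place of each trial, probe a fresh set that lies in the largest number of candidates. Stop when no candidate is left.

Apply Lemma 3 with $h=1$ to a candidate, allowed or not, and combine it with Lemma 2. Given that a trial makes a proposal, the proposal lies in that candidate with probability at least $1/(48dD)$. By averaging, some fresh set lies in at least this fraction of the candidates.

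So each refusal of a greedy probe removes at least this fraction. There are therefore at most $1+48dD\ln\binom d{r+1}$ such refusals in the whole run. At most $D$ greedy probes are accepted, and each is followed by at most $d$ further probes.

By **A2**, every fresh allowed $(r+1)$-set is a candidate. At the end, $\mathcal W$ is thus a maximal independent subfamily of $\Upsilon$. By the exchange property, it is a pattern if and only if **A1** holds. ∎

*Proof of Corollary 1.* Use one new column for each round of Algorithm 1. The accepted probes of a round are nested, and the last one is the set $\omega$ added to $\mathcal W$. So this column is revealed exactly on $\omega$.

Sample $r-1$ further columns on each $\omega\in\mathcal W$. For almost every matrix, these observations determine the column space [1, Lemma 1], and any $r$ entries then determine a column. Sample each remaining column on an allowed $r$-set. The number of entries is
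$$r(r+1)(d-r)+r\big(N-r(d-r)\big)=r(d-r+N).\qquad∎$$

## V. Hard examples

All parts of Theorem 3 use one construction. Take disjoint sets of rows $P,A,B$ with $|P|=r-1$ and $|A|,|B|\ge2$, and let $Q$ be their union. For each row $y\notin Q$, choose an $r$-set $R_y\subset Q$, called a *decoy*. Let $\Upsilon_0$ consist of all subsets of
$$P\cup A,\qquad P\cup B,\qquad R_y+y\quad(y\notin Q).$$
A *bridge* is an $(r+1)$-subset of $Q$ that meets both $A$ and $B$. No bridge lies in $\Upsilon_0$. For a bridge $\omega$, put $\Upsilon_\omega=\Upsilon_0\cup2^\omega$. This family satisfies **A2**, with $L=0$.

**Lemma 4.** *$\Upsilon_\omega$ contains a pattern, and all its patterns include $\omega$. In particular, no pattern lies in $\Upsilon_\omega$ for two different bridges $\omega$.*

*Proof.* An independent subfamily of $\Upsilon_0$ has at most
$$(|A|-1)+(|B|-1)+(d-|Q|)=d-r-1$$
members, so $\omega$ is needed.

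Conversely, take $|A|-1$ independent sets in $P\cup A$, for instance all $(r+1)$-sets through a fixed $r$-set. Do the same in $P\cup B$. If we select $n\ge1$ sets from the first family and $n'\ge1$ from the second, they cover at least $(n+r)+(n'+r)-(r-1)$ rows. This is one more than **C1** demands. If we select from only one family, $\omega$ covers an additional row. So the two families together with $\omega$ are independent. Each set $R_y+y$ has a row of its own, and adding these sets gives a pattern. ∎

Notice that a probe distinguishes $\Upsilon_\omega$ from $\Upsilon_0$ only if it is a subset of $\omega$ that $\Upsilon_0$ refuses.

*Proof of Theorem 3(i) and (iii).* Take $Q=[d]$, with $|A|$ and $|B|$ as equal as possible. Fix the strategy's random choices, and consider the first $q$ probes that it makes against $\Upsilon_0$.

For (i), let $\omega=P+a+b$, with $(a,b)$ uniform in $A\times B$. A distinguishing probe $J$ satisfies $\{a,b\}\subset J\subset\omega$, so each probe works for at most one pair. All remaining pairs lead to the same output, which is correct for at most one of them. The success probability is thus at most
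$$\frac{q+1}{|A||B|}\le\frac{4(q+1)}{(d-r)^2}.$$

For (iii), let $\omega$ be a uniform bridge. Both $P\cup A$ and $P\cup B$ have at most $17d/32$ rows. So bridges make up at least a fraction $1-2(17/32)^2>1/3$ of all $(r+1)$-sets. The only distinguishing probe with more than $r$ rows is $\omega$ itself. The success probability is at most $3(q+1)/\binom d{r+1}$. ∎

*Proof of Theorem 3(iv).* Leave $2r+2$ rows outside $Q$. Fix two distinct bridges $\omega,\omega'$, and use all their $r$-subsets as decoys. Then $\Upsilon_\omega$ and $\Upsilon_{\omega'}$ differ only in the sets $\omega$ and $\omega'$.

Relabel the rows by a uniform permutation, and pick one of the two families with a fair coin. The probes include $\omega$ or $\omega'$ with probability at most $2q/\binom d{r+1}$. Otherwise the answers do not depend on the coin. By Lemma 4, the success probability is at most $\frac12+2q/\binom d{r+1}$. ∎

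For (ii) we use de Caen's bound [16]. Let $n\ge k\ge t\geq 2$. If every $k$-subset of an $n$-set contains a member of a given family of $t$-subsets, then the size of that family is at least
$$\frac{n-k+1}{n-t+1}\cdot\frac{\binom nt}{\binom{k-1}{t-1}}.\tag{7}$$

*Proof of Theorem 3(ii).* Let $\ell=\log_2d$. By (i), we may assume that $d$ is large and $r\ge\ell^4$. Take $|B|=\beta=\lfloor d/4\rfloor\ge4r$, and put $\rho_i=\binom\beta i/\binom ri$.

Let $s$ be the least integer with $\rho_s\ge r/\ell^3$, and write $\rho=\rho_s$. Since $\rho_0=1$ and $\rho_i/\rho_{i-1}=(\beta-i+1)/(r-i+1)\ge4$, we have
$$1\le s\le\ell,\qquad\frac r{\ell^3}\le\rho\le\frac r{\ell^3}\cdot\frac{2\beta}r\le\frac d{2\ell^3}.$$

Put $u=\lfloor r/(4\ell)\rfloor$. A uniform $(r-u)$-subset of $B$ contains a given $s$-set with probability
$$\binom{r-u}s\Big/\binom\beta s\ \ge\ \frac{1-2us/r}\rho\ \ge\ \frac1{2\rho}.$$
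By a union bound, some family $\mathcal C$ of at most $\lceil2\rho s\ln d\rceil\le2\rho\ell^2$ such subsets covers every $s$-subset of $B$.

Let $A$ consist of $\lfloor d/(4\rho\ell^2)\rfloor$ disjoint groups of $u$ rows. Then
$$\frac{rd}{64\rho\ell^3}\le|A|\le\frac d{16}.$$
Use as decoys all unions of a group with a member of $\mathcal C$. There are at most $d/2$ of them. Since $|Q|\le d/2$, there are enough rows outside $Q$, and we repeat decoys for any rows left over. Now $\Upsilon_0$ allows $J+a$ whenever $a\in A$, $J\subset B$ and $|J|\le s$.

Run the strategy against $\Upsilon_0$ for at most $q$ probes. At most one bridge can contain no refused probe, because two such bridges would produce the same output, contrary to Lemma 4.

Fix $a\in A$. Every refused probe inside $B+a$ has the form $J+a$, with $J\subset B$ and $|J|\ge s+1$. Mark one $(s+1)$-subset of each such $J$. Every $(r+1)$-subset of $B$ must contain a marked set. Otherwise its $r$-subsets, each joined with $a$, would give at least two bridges containing no refused probe.

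By (7), the number of marked sets is at least
$$\frac{\beta-r}{\beta-s}\cdot\frac{\binom\beta{s+1}}{\binom rs}=\frac{(\beta-r)\rho}{s+1}.$$
Different rows $a$ account for different probes. Therefore
$$q\ \ge\ |A|\,\frac{(\beta-r)\rho}{s+1}\ \ge\ \frac{c\,rd^2}{\ell^4}.\qquad∎$$

The example for (iii) also explains our hypotheses. Add all sets of at most $r$ rows to $\Upsilon_\omega$, which keeps **A2** but makes $L$ large. Alternatively, remove all these sets, which violates **A2**. In both cases small probes carry no information, so every strategy needs order $\binom d{r+1}$ probes.

## VI. Conclusions

We have determined the cost of exploration in restricted-sampling LRMC up to logarithmic factors, when $r\le d/16$, subsets of allowed sets are allowed, and every location has more than $r$ rows. It is $d^2$ probes with randomization and $rd^2$ without. Giving up either adaptivity or small probes raises it to order $\binom d{r+1}$. The exact logarithmic factors, and the best dependence on the number of short locations, remain open.

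## References

[1] D. Pimentel-Alarcón and R. Nowak, *Adaptive strategy for restricted-sampling noisy low-rank matrix completion*, IEEE CAMSAP, 2015.

[2] D. Pimentel-Alarcón, N. Boston and R. Nowak, *Deterministic conditions for subspace identifiability from incomplete sampling*, IEEE International Symposium on Information Theory, 2015.

[3] D. Pimentel-Alarcón, N. Boston and R. Nowak, *A characterization of deterministic sampling patterns for low-rank matrix completion*, Allerton, 2015.

[4] F. Király, L. Theran and R. Tomioka, *The algebraic combinatorial approach for low-rank matrix completion*, Journal of Machine Learning Research, 2015.

[5] K. Srivastava and D. Pimentel-Alarcón, *A perturbation bound on the subspace estimator from canonical projections*, arXiv:2206.14278, 2022.

[6] E. Candès and B. Recht, *Exact matrix completion via convex optimization*, Foundations of Computational Mathematics, 2009.

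[7] A. Krishnamurthy and A. Singh, *Low-rank matrix and tensor completion via adaptive sampling*, Neural Information Processing Systems, 2013.

[8] I. Ramazanli and B. Póczos, *Optimal exact matrix completion under new parametrization*, arXiv:2002.02431, 2020.

[9] I. Streinu and L. Theran, *Sparse hypergraphs and pebble game algorithms*, European Journal of Combinatorics, 2009.

[10] W. Whiteley, *Some matroids from discrete applied geometry*, Contemporary Mathematics 197, 1996.

[11] D. Angluin, *Queries and concept learning*, Machine Learning, 1988.

[12] J. Bioch and T. Ibaraki, *Complexity of identification and dualization of positive Boolean functions*, Information and Computation, 1995.

[13] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. Sharma, *Discovering all most specific sentences*, ACM Transactions on Database Systems, 2003.

[14] D. Lubell, *A short proof of Sperner's lemma*, Journal of Combinatorial Theory, 1966.

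[15] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Mathematics, 1975.

[16] D. de Caen, *Extension of a theorem of Moon and Moser on complete subgraphs*, Ars Combinatoria, 1983.
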